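# Exact Partitioning of Motif Models: Sharp Thresholds and an Efficient Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In the motif model of Ke and Honorio, a two-group random graph is hidden and only the occurrences of a fixed motif are observed. Overlapping occurrences are dependent, so results for hypergraph block models do not apply. We determine the sharp threshold for exact partitioning from the list of occurrences, for every connected motif outside one explicit degenerate class. For assortative parameters we attain the threshold in polynomial time. It is given by a finite optimization that combines a Chernoff–Hellinger divergence with the cost of hiding parts of a vertex's neighborhood. For strictly balanced motifs we also determine the sharp threshold when only the symmetric affinity tensor is observed.

## 1 Introduction

Many clustering methods work with small subgraphs, or *motifs*, in place of edges. They list the occurrences of a chosen pattern and partition the resulting hypergraph [5, 16, 21]. The basic statistical question is when this list determines the groups.

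Ke and Honorio [14, Example Model 4] proposed a generative model for this question, in which one observes the motif occurrences of a hidden directed block model. Their recovery theorem covers a general class of tensors under a variance condition. For a motif with $e$ arcs and arc density $p$, that condition requires $p^e=\Omega(n)$, so it leaves the question open.

Sharp thresholds are known when the graph itself is observed [1, 2, 17], and for hypergraphs with independent hyperedges [8, 15, 22]. Motif-based clustering has been analyzed in planted models [18, 21], and motif counts serve as statistics of a fully observed graph in [7, 9]. For cliques and other strictly balanced motifs, the couplings of [6, 12, 19] compare the copies in $G(n,p)$ with independent hyperedges. Spencer [20] found the order of the density at which every vertex lies in a copy of a given rooted graph. To our knowledge, no sharp recovery threshold was known in the motif model for a motif with three or more vertices.

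In this paper we find these thresholds. Treating the occurrences as independent can give the wrong power of $\log n$, and even the wrong power of $n$.

**Summary of Our Contributions.**

- We identify the parts of a motif that govern recovery, which we call *atoms*, and define an explicit divergence $I$ from them.
- For every motif, we give a polynomial-time algorithm that achieves exact partitioning when $I>1$ and the parameters are assortative or generic. For every *regular* motif, we prove that recovery is impossible when $I<1$. For induced occurrences this converse needs one more inequality (Theorem 1).
- For strictly balanced motifs, including the three displayed in [14], we find the sharp threshold when only the vertex sets of the occurrences are observed (Theorem 2).

## 2 Problem Setting and Notation

We write $[n]=\{1,\dots,n\}$, and "whp" means with probability tending to one. A *motif* $M$ is a fixed, weakly connected, loopless digraph on $[m]$, with $m\ge2$. Antiparallel arcs are allowed. The vertices of $M$ are called *roles*. For $J\subseteq[m]$, let $e(J)$ be the number of arcs inside $J$, and let $e=e([m])$.

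**Definition 1 (Motif Model).** Fix a $2\times2$ matrix $Q$ with positive entries, indexed by $\pm1$. Draw $y$ uniformly from $\{\pm1\}^n$. Make each ordered pair $(i,j)$, $i\ne j$, an arc of $G$ independently with probability $pQ_{y_iy_j}$. An *embedding* is an injective map $\varphi:[m]\to[n]$ that sends arcs to arcs. It is *induced* if it also sends non-arcs to non-arcs. We observe one of the following:

- $H^+$, the set of all embeddings;
- $H$, the set of induced embeddings;
- $W$, the symmetric $0/1$ tensor that marks the vertex sets of the members of $H$.

An estimator achieves *exact partitioning* if it returns $y$ or $-y$ whp.

The lists $H$ and $H^+$ record which vertex plays which role. The tensor $W$, which is the input used in [14], does not. The parameters are known. All results and proofs apply unchanged to undirected graphs with symmetric $Q$.

For $b\in\{\pm1\}^J$, let $w_J(b)=\prod Q_{b_ib_j}$, where the product is over the arcs $(i,j)$ inside $J$. Define
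$$
\theta=\max_{r\in[m]}\ \min_{J\ni r,\ e(J)>0}\frac{|J|-1}{e(J)},\qquad f(J)=|J|-\theta e(J).
$$
We define $f(F)$ in the same way for any digraph $F$. Subgraphs or embeddings are *$v$-disjoint* if any two share only the vertex $v$. Finally, set
$$
h(x,\lambda)=x\log\frac x\lambda-x+\lambda,\qquad
C_t(\lambda,\lambda')=t\lambda+(1-t)\lambda'-\lambda^t\lambda'^{\,1-t}.
$$

## 3 Atoms and Related Lemmas

This section collects the lemmas used in the analysis. Their proofs are in Appendix A.

Call a role $r$ *critical* if $f(J)\ge1$ for all $J\ni r$. For such a role, call $J\ni r$ *tight* if $f(J)=1$. Tight sets correspond to Spencer's primal subgraphs [20]. By the definition of $\theta$, critical roles exist, and each has a tight set other than $\{r\}$.

**Definition 2 (Atoms).** For critical $r$, let $s_r$ be the least number of arcs in a tight set other than $\{r\}$. A tight set with $s_r$ arcs, viewed as a digraph rooted at $r$, is a *piece*. Let $s=\max_r s_r$.

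A critical role with $s_r=s$ is *leading*, and its pieces are *atoms*. All other pieces are *light*. Let $U_r$ be the union of the atoms of a leading role $r$. The role is *exposed* if it has a neighbor outside $U_r$. The motif is *regular* if no atom has an isolated root.

Every atom has $d=\theta s$ non-root vertices. From now on,
$$
L=(\log n)^{1/s},\qquad p=n^{-\theta}L. \tag{1}
$$
Thus $n^{|J|}p^{e(J)}=n^{f(J)}L^{e(J)}$, and the expected number of atoms rooted at a vertex is of order $\log n$. The letter $\gamma$ denotes a small positive constant depending only on $M$.

**Lemma 1 (Structure).**

1. The function $f$ is submodular and nonnegative on subsets of $[m]$.
2. The tight sets of $r$ are closed under union and intersection. Distinct atoms of $r$ meet only in $r$, and no arc joins their non-root parts.
3. A proper subgraph of a piece that contains the root and another vertex has $f>1$.
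4. If $M$ is regular, then $f(D)>0$ for every nonempty $D\subseteq[m]$ with $e(D)\le s$.

The next two lemmas hold conditionally on any $y$, and uniformly in the families involved.

**Lemma 2 (Void Probabilities).** The expected number of pairs of distinct pieces in $G$ that are rooted at $v$ and meet outside $v$ is $O(n^{-\gamma})$.

Let $\mathcal F$ be a set of potential copies of pieces rooted at $v$, and let $\mu$ be the expected number present. Then none is present with probability $(1+o(1))\exp(-\mu)$. If $M$ is regular, the same holds when each member of $\mathcal F$ is rooted at one of two vertices and avoids the other.

An extension of a partial embedding is *clean* if, among the vertices of its image, the arcs with an end at a new vertex are exactly those prescribed by $M$.

**Lemma 3 (Extension).** Let $r$ be leading, and let $J\supseteq U_r$ be tight or equal to $[m]$. Let $|X|=\Theta(n)$ and $k=\Theta(\log n)$. Fix $v$-disjoint injective maps $\psi_1,\dots,\psi_k:J\to[n]\setminus X$ with $\psi_i(r)=v$. With probability $1-\exp(-\Omega(L\log n))$ over the arcs touching $X$, at least $k/4$ of these maps have $v$-disjoint clean extensions to $[m]$ with new vertices in $X$.

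Let $\mathcal J$ consist of $[m]$ and the tight sets of the leading roles.

**Lemma 4 (Initial Estimate).** The following holds whenever $\det Q>0$, and more generally for all $Q$ outside a proper algebraic set. Fix $S\subset[n]$ of size $\lfloor\delta n\rfloor$, where $0<\delta<1$. From $H$ or $H^+$, a randomized polynomial-time algorithm computes $\tilde y\in\{\pm1\}^{S^c}$ and a sign $\sigma'$ such that:

1. whp, for some sign $\sigma$, the vector $\sigma\tilde y$ differs from $y$ in $o(n)$ coordinates;
2. given $y$, the vector $\tilde y$ is independent of $G[S^c]$, and its law is invariant under permutations of $S^c$ that preserve $y$;
3. whp, $w_J(\sigma'b)=w_J(\sigma b)$ for all $J\in\mathcal J$ and all $b$.

## 4 Algorithm and Analysis

Like the algorithms of [1, 2, 17], ours refines a rough estimate one vertex at a time. The difficulty is that an atom is seen only when the rest of a motif is present with it.

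### 4.1 Local Tests

A *type* is an isomorphism class of rooted atoms. Let $\mathcal A$ be the set of all types, and $\mathcal A_r$ the set of types of the atoms of $r$. A *cell* is an isomorphism class of atoms whose non-root vertices carry signs. For a cell $c$, represented by an atom $J$ with signs $b$, and for a root label $a$, put
$$
\lambda^a_c=\frac{w_J(a,b)}{2^d\,\mathrm{aut}(c)}.
$$
Here $\mathrm{aut}(c)$ counts the automorphisms that preserve the root and the signs. A vertex with label $a$ has on average $(\lambda_c^a+o(1))\log n$ atoms in cell $c$.

For $Z\subseteq\mathcal A$, write $c\in Z$ if the type of $c$ is in $Z$. Define
$$
\Lambda_a(Z)=\sum_{c\in Z}\lambda^a_c,\qquad
V(Z)=\bigcup\{\mathcal A_r:\ r\text{ leading},\ \mathcal A_r\cap Z=\emptyset\}.
$$
Call $Z$ *admissible* if it meets $\mathcal A_r$ for every exposed $r$.

Informally, $Z$ is the set of types missing at a vertex, and $V(Z)$ is the set of types still visible. A vertex that often plays an exposed role reveals $\omega(\log n)$ of its arcs, and hence its label. An ambiguous vertex must therefore miss an admissible set.

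**Algorithm.** Fix small constants $\delta,\varepsilon>0$. Partition $[n]$ into $S,X_1,X_2$, each of size $\lfloor\delta n\rfloor$, and the remainder $X_0$. Put $k_0=\lceil\varepsilon\log n/(2m)\rceil$, $k=\lfloor k_0/(4m)\rfloor$ and $\hat\lambda=(1-3\delta)^d\lambda$.

1. Apply Lemma 4, and use $\sigma'\tilde y$ as the estimated labels. Run Steps 2 and 3 for each $v\notin S$, after removing $v$ from its block.
2. For each exposed $r$, greedily choose $v$-disjoint observed embeddings in $X_0\cup X_1\cup\{v\}$ that send $r$ to $v$. If $k$ are found for some $r$, label $v$ by the resampling test of Lemma 5.
3. Otherwise, call an atom rooted at $v$ in $X_0\cup\{v\}$ *seen* if it is the image of an atom of $M$, root to root, under an observed embedding in $X_0\cup X_1\cup\{v\}$. Choose a maximal $v$-disjoint family of seen atoms. Let $x_c\log n$ be the number in cell $c$, according to the estimated labels. Give $v$ the label $a$ that minimizes
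$$
\Phi_a(x)=\min_Z\sum_{c\in Z\cup V(Z)}h(x_c,\hat\lambda^a_c),
$$
where $Z$ ranges over admissible sets with $x_c\le2\varepsilon$ for all $c\in Z$.
4. Repeat with a second set $S$ disjoint from the first, and align the two outputs on their overlap.

### 4.2 Statistical Conditions of Exact Partitioning

Define the *motif divergence*
$$
I=\min_{Z_+,Z_-}\ \max_{0\le t\le1}\Big\{t\Lambda_+(Z_+)+(1-t)\Lambda_-(Z_-)+\sum_{c\in V}C_t(\lambda_c^+,\lambda_c^-)\Big\}. \tag{2}
$$
The minimum is over admissible pairs with $V(Z_+)=V(Z_-)=:V$. The two sets may differ, because the two labels may explain the same observation by different missing atoms.

**Theorem 1.** *Let $p$ be as in (1).*

*(a) Let $M$ be any motif, and let $\det Q>0$. If $I>1$, the algorithm achieves exact partitioning in polynomial time, from either $H$ or $H^+$. The same holds for all $Q$ outside a proper algebraic set.*

*(b) Let $M$ be regular, and let $Q$ be arbitrary. If $I<1$, every estimator based on $H^+$ succeeds with probability $o(1)$. The same holds for $H$, and hence for $W$, provided that $f([m])<1+\theta$.*

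Multiplying $Q$ by $\kappa$ multiplies $I$ by $\kappa^s$, so this is a sharp threshold in the density.

*Proof Sketch.* The atoms at a vertex satisfy Poisson large deviation bounds. By Lemma 3, once all the atoms of a role are plentiful, hiding them has superpolynomially small probability. Formula (2) lists the remaining ways for a vertex to be ambiguous. For the converse, we show that these events occur at many vertices, and that conditioning on one of them barely changes the rest of the graph. The full proof is in Appendix B.

Call $M$ *strictly balanced* if $e(J)/(|J|-1)<e/(m-1)$ whenever $2\le|J|<m$. Then $\theta=(m-1)/e$ and $s=e$. Put
$$
\omega_j=\frac{j!\,(m-j)!}{\mathrm{aut}(M)}\sum_{b\text{ with }j\text{ plus signs}}w_{[m]}(b),\qquad
I_{\rm sym}=\max_{0\le t\le1}\sum_{j=0}^{m-1}\frac{C_t(\omega_{j+1},\omega_j)}{2^{m-1}\,j!\,(m-1-j)!}.
$$
Draw $b$ with probability proportional to $w_{[m]}(b)$, and draw two distinct roles uniformly. Let $\chi_{\rm sym}$ be the covariance of their two signs.

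**Theorem 2.** *Let $M$ be strictly balanced, and let $Q$ be arbitrary. If $I_{\rm sym}<1$, every estimator based on $W$ succeeds with probability $o(1)$. If $I_{\rm sym}>1$, exact partitioning from $W$ is possible. It is achieved in polynomial time if $\chi_{\rm sym}\ne0$, in particular if $Q_{++}=Q_{--}>Q_{+-}=Q_{-+}$.*

The proof is in Appendix C.

## 5 Discussions

Both hypotheses of Theorem 1(b) hold whenever $e(J)/(|J|-1)\le e/(m-1)$ for all $J$ with $|J|\ge2$. Indeed, in that case $f([m])=1$ and $f\ge1$ on nonempty sets.

All directed motifs on at most four vertices are regular, as are all undirected motifs on at most six. To see this, let $D$ be the non-root part of an atom with an isolated root. Then $\theta=|D|/e(D)$, and connectivity gives $1\le f([m])\le(m-|D|)(1-\theta)$. This forces $m\ge5$ in the directed case and $m\ge7$ in the undirected case.

We do not determine the sharp constant in three cases.

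- For irregular motifs, we obtain only the exponent $\theta$. Theorem 1(a) applies, while for $p=o(n^{-\theta})$ there is whp no copy of $M[D]$.
- For induced copies of a regular motif with $f([m])\ge1+\theta$, a missing occurrence can reveal an arc. The proof of Theorem 1(b) still works with $Z_+=Z_-=\mathcal A$, so (1) is the correct order.
- For $W$ and motifs that are not strictly balanced, we prove only the converse in Theorem 1(b).

The condition $\chi_{\rm sym}\ne0$ can fail. Take the undirected motif $K_{2,5}$, with $Q_{++}=Q_{--}=\alpha$ and $Q_{+-}=\beta$. Then $42\chi_{\rm sym}=\mathbb E(\sum_ib_i)^2-7$. This is negative for $\beta/\alpha$ slightly above $1$ and tends to $2$ as $\beta/\alpha\to\infty$, so it vanishes in between. At that ratio, pairwise co-occurrence counts carry no signal to leading order, although $I_{\rm sym}>0$. We do not know an efficient algorithm that reaches the threshold there.

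## 6 Example Motif Models

Let $Q_{++}=Q_{--}=\alpha>\beta=Q_{+-}=Q_{-+}$. Both parts of Theorem 1 apply to $H$ and $H^+$ for each motif below. The first four rows are undirected. The food chain consists of two 2-cycles and all four arcs from the first to the second.

| Motif | $\theta$ | $s$ | $I$ |
|---|---|---|---|
| Any tree | $1$ | $1$ | $(\sqrt\alpha-\sqrt\beta)^2/2$ |
| Triangle; two triangles sharing a vertex | $2/3$ | $3$ | $\alpha(\alpha-\beta)^2/8$ |
| Two triangles joined by an edge | $2/3$ | $3$ | $\alpha(\alpha^2+3\beta^2)/8$ |
| Triangle with a pendant edge | $3/4$ | $4$ | $\alpha(\alpha^2+3\beta^2)(\sqrt\alpha-\sqrt\beta)^2/16$ |
| Directed 4-cycle; bi-fan | $3/4$ | $4$ | $(\alpha^2+\beta^2)(\alpha-\beta)^2/8$ |
| Food chain | $3/8$ | $8$ | $\alpha^2(\alpha-\beta)^2\big(\alpha^2(\alpha+\beta)^2+2\beta^4\big)/8$ |

The first row equals the threshold for the fully observed graph [1, 17].

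In the third row, the ends of the joining edge are exposed. The threshold is then the density at which every vertex lies in a triangle, and $I$ does not tend to zero as $\beta\to\alpha$. Independent hyperedges would predict the exponent $5/7$ in place of $2/3$.

For the 4-cycle and the bi-fan,
$$
I_{\rm sym}=\tfrac18\Big[\alpha^2(\alpha-\beta)^2+\beta^2\big(\sqrt3\,\alpha-\sqrt{2\alpha^2+\beta^2}\big)^2\Big].
$$
As $\beta/\alpha\to1$, forgetting the roles therefore loses one third of the divergence.

## Appendix A. Proofs of the Atom Lemmas

We condition on $y$. Whp each of the boundedly many fixed blocks used below is asymptotically balanced, and we assume this. We use three standard tools.

**Harris and Janson inequalities** [13, Chapter 2]. Decreasing events are positively correlated. Let $N$ count the present members of a family of nonempty arc sets, and let $\mu=\mathbb EN$. Let $\bar\Delta$ be the sum of the joint probabilities over ordered pairs that share an arc, including the diagonal. Then
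$$
\mathbb P(N=0)\le\exp\big(-\mu+(\bar\Delta-\mu)\big),\qquad
\mathbb P(N\le\mu-t)\le\exp\big(-t^2/(2\bar\Delta)\big).
$$

**Poisson approximation** [4, Theorem 2]. Suppose that each of a family of indicators is independent of the collection of its non-neighbors. Let $b_1$ sum the products of the means over neighboring pairs, including the diagonal. Let $b_2$ sum the joint probabilities over distinct neighboring pairs. Then the family is within $O(b_1+b_2)$, in total variation, of independent Poisson variables with the same means.

**Counting.** Condition on the presence of a fixed digraph $\Sigma$ with $O(\log n)$ vertices. Consider the copies of a fixed digraph $F$ whose common vertices and arcs with $\Sigma$ form a given subgraph $F'$ of $F$. Their expected number is at most
$$
n^{f(F)-f(F')+o(1)}. \tag{3}
$$

*Proof of Lemma 1.* The arc count is supermodular, so $f$ is submodular. For critical $r$ and any $D$, we have $1\le f(D\cup\{r\})\le f(D)+1$. This gives part 1.

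If $J,J'$ are tight, then $f(J\cup J')+f(J\cap J')\le2$ and both terms are at least $1$. So both sets are tight. A proper tight subset of a piece has fewer arcs, and therefore equals $\{r\}$. This gives part 3, since deleting arcs increases $f$. It also shows that distinct atoms meet only in $r$. An arc between their non-root parts would give their union $f<1$. This proves part 2.

For part 4, suppose that $f(D)=0$, and let $r$ be leading. Then $r\notin D$, the set $D\cup\{r\}$ is tight, and $r$ has no neighbor in $D$. If $e(D)\le s$, this set is an atom with an isolated root. ∎

*Proof of Lemma 2.* Let $F\ne F'$ be rooted at $v$ and meet outside $v$. Their intersection is a proper subgraph of one of them, so $f(F\cap F')>1$. The expected number of pairs of this shape is at most $n^{1-f(F\cap F')+o(1)}$.

If the roots differ, the corresponding bound is $n^{-f(F\cap F')+o(1)}$, and Lemma 1(4) applies. In both cases $\bar\Delta-\mu=O(n^{-\gamma})$, so Janson's inequality gives the upper bound. Harris's inequality gives the lower bound, because $\mu=O(\log n)$ and each copy has probability $O(p)$. ∎

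*Proof of Lemma 3.* The case $J=[m]$ is trivial. Otherwise, split $X$ into equal classes, one for each role outside $J$. Consider only extensions that respect these classes.

Fix at least $k/2$ of the maps, and count their extensions, clean or not. Group pairs of extensions by the nonempty set $D\subseteq[m]\setminus J$ on which they agree, and by whether they extend the same map. This gives
$$
\frac{\bar\Delta}{\mu^2}\le O(1)\sum_D\Big(\frac1{k\,n^{f(J\cup D)-1}L^{e(J\cup D)-e(J)}}+\frac1{n^{f(D\cup\{r\})-1}L^{e(D\cup\{r\})}}\Big).
$$
The first denominator is at least $kL$. The second is at least $L^{s+1}=L\log n$: if $D\cup\{r\}$ is tight, it is not an atom, so it has more than $s$ arcs. Hence the probability of no extension is $\exp(-\Omega(L\log n))$.

The same bound holds after deleting each vertex of $X$ independently with probability $1/2$. If some $mk$ vertices of $X$ meet all the extensions, this deletion destroys all of them with probability at least $2^{-mk}$. So such a vertex set exists with probability at most $2^{mk}\exp(-\Omega(L\log n))$.

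Take a union bound over the at most $2^k$ sets of maps. Outside the resulting event, greedy choice produces $v$-disjoint extensions of at least $k/2$ of the maps.

Each vertex involved has a single role, so the choice examined no arc that could spoil cleanness. The chosen extensions therefore fail to be clean independently, each with probability $O(p)$. The probability that $k/4$ of them fail is $\exp(-\Omega(\log^2n))$. ∎

*Proof of Lemma 4.* The use of the cut norm follows [11].

**Uniform counts.** Let $P$ be a connected digraph with at least one arc, and let $R$ be a nonempty set of its vertices. Suppose that $f\ge0$ on all vertex subsets, and $f\ge1$ on those that meet $R$. Assign disjoint classes of linear size to the vertices of $P$, and put $N=n^{|P|}p^{e(P)}$. A *box* is a choice of one subset of each class indexed by $R$.

We claim that whp, for every box, the number of class-respecting embeddings of $P$ in the box is within $o(N)$ of its mean.

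Condition on the arcs among the classes outside $R$. Every nonempty $J$ satisfies $n^{f(J)}L^{e(J)}\ge L$. By Chebyshev's inequality, the number of embeddings of $P-R$ with each label pattern is therefore concentrated. So all conditional box means are within $o(N)$ of the unconditional ones.

Two embeddings that share an unexposed arc agree on a set that meets $R$ and spans an arc. Thus the conditional $\bar\Delta$ of the full box has expectation $O(N^2/(nL))$. Whp it is at most $N^2/(n\sqrt L)$, and it bounds $\bar\Delta$ for every box. Janson's inequality now bounds the probability of a deficit of $NL^{-1/8}$ by $\exp(-nL^{1/4}/2)$. There are at most $2^n$ boxes, so all lower bounds hold together.

The total count is concentrated by Chebyshev's inequality, and the complement of a box is a disjoint union of boundedly many boxes. This gives the upper bounds and proves the claim. Embeddings with an extra arc have expected number $O(pN)$, so discarding any of them preserves the claim.

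**Choice of $P$.** Fix a critical role $r$. Choose $K\not\ni r$ that minimizes $f$ among all nonempty sets. If the minimum is below $1$, every minimizer avoids $r$. Otherwise, any singleton other than $\{r\}$ will do. Let $P$ consist of two copies of $M$ glued along $K$, and let $R=\{r,r'\}$ be the two copies of $r$.

If a vertex set of $P$ has traces $J_1,J_2$ on the two copies, its $f$-value is $f(J_1)+f(J_2)-f(J_2\cap K)$. By submodularity,
$$
f(J_2)-f(J_2\cap K)\ge f(J_2\cup K)-f(K)\ge0.
$$
So the value is at least $f(J_1)$, and likewise at least $f(J_2)$. The claim therefore applies. Embeddings of $P$ are counted from pairs of observed embeddings of $M$.

Let $\chi$ be the covariance of $b_r$ and $b_{r'}$ under the law proportional to $w_P(b)$. If $\det Q>0$, this law is a ferromagnetic Ising model. Condition on the signs off a shortest path from $r$ to $r'$. The conditional covariance is positive, because the joint law of the endpoints is a product of $2\times2$ matrices with positive determinants. The two conditional means are increasing in the other signs, so their covariance is nonnegative by the FKG inequality [10]. Hence $\chi>0$. Since $\chi$ is rational in $Q$, it vanishes only on a proper algebraic set. Assume that $\chi\ne0$.

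**The estimate.** Give $r$ the class $S^c$, and split $S$ among the other vertices of $P$. Let $S'$ be the class of $r'$. Let $\Gamma_{xx'}$ be the fraction of the counted embeddings with $r\mapsto x$ and $r'\mapsto x'$. By the claim, $\Gamma^\circ=\Gamma-(\Gamma\mathbf 1)(\mathbf 1^\top\Gamma)$ satisfies
$$
\Big\|\Gamma^\circ-\frac{\chi\,y_{S^c}y_{S'}^\top}{|S^c||S'|}\Big\|_{\infty\to1}=o(1).
$$
The algorithm of [3] finds, in polynomial time, sign vectors $g,g'$ for which $g^\top\Gamma^\circ g'$ is at least a constant fraction of $\|\Gamma^\circ\|_{\infty\to1}$. Then $|\langle g',y_{S'}\rangle|=\Omega(n)$. Consequently $\tilde y=\mathrm{sign}(\Gamma^\circ g')$ has property 1.

This computation depends only on arcs touching $S$. Permuting the rows at random before calling [3] gives property 2.

**The sign.** Let $J\in\mathcal J$. By Chebyshev's inequality, the number of embeddings of $M[J]$ in $S^c$ with $\tilde y$-pattern $b$ is whp
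$$
(1+o(1))(|S^c|/2)^{|J|}p^{e(J)}w_J(\sigma b).
$$
Since $f(J')\ge f(J)$ for all $J'\supseteq J$, the number of extensions of any one of them to $[m]$ has relative variance $O(1/L)$. In expectation, only a fraction $O(p)$ of these extensions are not induced. So whp all but a fraction $o(1)$ of the embeddings of $M[J]$ are restrictions of observed ones. Counting these restrictions estimates every $w_J(\sigma b)$ consistently. Take $\sigma'$ to be the sign that fits best. ∎

## Appendix B. Proof of Main Theorem

We have $\min_{x\ge0}\{t\,h(x,\lambda)+(1-t)h(x,\lambda')\}=C_t(\lambda,\lambda')$. The minimax theorem therefore gives
$$
I=\min_{Z_+,Z_-}\ \min_{x\ge0}\ \max_{a=\pm}I_a,\qquad
I_a=\Lambda_a(Z_a)+\sum_{c\in V}h(x_c,\lambda^a_c). \tag{4}
$$

### B.1 Achievability

Choose $\delta$ so that $(1-3\delta)^dI=1+4\eta$ with $\eta>0$. In the next two lemmas, the estimated labels are $\sigma\tilde y$. We condition on the number of errors in each group, which is $o(n)$.

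**Lemma 5 (Resampling Test).** If $\det Q\ne0$, there is a polynomial-time test for Step 2 with error probability $O(n^{-2})$. It depends on $Q$ only through $(w_J)_{J\in\mathcal J}$.

*Proof.* Let $\varphi_1,\dots,\varphi_k$ be the embeddings found for the exposed role $r$. They were chosen without using $\tilde y$. By Lemma 4(2), the probability that $k/10$ of them contain a mislabeled vertex other than $v$ is at most $2^k\,o(1)^{k/10}=n^{-\omega(1)}$. Exclude this event, and condition on $\tilde y$ and on the $\varphi_i$.

Choose a neighbor $u\notin U_r$ of $r$. Let $B$ be the largest tight set that avoids $u$, so $B\supseteq U_r$. Let $J$ be the smallest tight set containing $B\cup\{u\}$, or $[m]$ if there is none. Every set strictly between $B$ and $J$ has $f>1$. Put
$$
\rho=\frac{\sqrt L}{n^{f(J)-1}L^{e(J)-e(B)}}\le L^{-1/2}.
$$

If no arc joins $J\setminus B$ to $B\setminus\{r\}$, then $k\rho=o(1)$. This is clear when $f(J)>1$. When $f(J)=1$, the set $\{r\}\cup(J\setminus B)$ is tight and is not an atom, so $e(J)-e(B)\ge s+1$.

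**One trial.** Take disjoint subsets $X',X''$ of $X_2$ of linear size. Split $X'$ into classes indexed by $J\setminus B$. Give each class-respecting map $\psi:J\setminus B\to X'$ an independent uniform point $\xi_\psi\in\mathbb R/\mathbb Z$. Call a pair $(i,\psi)$:

- *kept* if $\xi_\psi\in[i\rho,(i+1)\rho)$;
- *present* if it is kept and $\varphi_i|_B\cup\psi$ embeds $M[J]$;
- *seen* if it is present and this map extends, using vertices of $X''$, to an observed embedding.

Let $N_i^\pm$ count the seen pairs $(i,\psi)$ whose estimated labels are $\pm$ at $u$ and $+$ on the rest of $J\setminus B$. Let $b_i^{a,\pm}$ be this pattern, completed by $a$ at $r$ and by the estimated labels of $\varphi_i(B\setminus\{r\})$. Index $i$ votes for the label $a$ for which
$$
\ell_i^a=\log\big(w_J(b_i^{a,+})/w_J(b_i^{a,-})\big)
$$
is closer to $\log(N_i^+/N_i^-)$. It votes arbitrarily if a count is zero. The trial returns the majority vote. Since $u$ is adjacent to $r$,
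$$
|\ell_i^+-\ell_i^-|\ge\Big|\log\frac{Q_{++}Q_{--}}{Q_{+-}Q_{-+}}\Big|>0.
$$

**Present pairs.** Call two pairs neighbors if their maps $\psi$ share a vertex. Then $b_1\le n^{-1+o(1)}$. Pairs whose maps agree exactly on a nonempty $D\subsetneq J\setminus B$ contribute at most $n^{1-f(B\cup D)+o(1)}$ to $b_2$.

Now consider distinct pairs with the same $\psi$. If $k\rho=o(1)$, they cannot both be kept. Otherwise, the second needs an arc that the first does not, and the total contribution is at most $n^{-\theta+o(1)}$. Hence $b_2=O(n^{-\gamma})$.

Outside an event of probability $O(n^{-\gamma})$, three things therefore hold:

- the present pairs have disjoint maps $\psi$;
- none has an extra arc at a new vertex, by a first moment bound;
- they agree with independent Poisson variables under a suitable coupling.

For an index $i$ whose base has no mislabeled vertex other than $v$, the two Poisson means are of order $\sqrt L$. The logarithm of their ratio is $\ell_i^{y_v}+o(1)$. A vote based on present pairs is thus wrong with probability $o(1)$, independently over these indices. With probability $1-n^{-\omega(1)}$, fewer than $k/10$ such votes are wrong, and there are at most $\log^2n$ present pairs.

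**Seen pairs.** Suppose that $\lceil k/10\rceil$ indices each have a present pair that is not seen. Choosing one for each index gives $v$-disjoint maps of $J$ with no clean extension into $X''$. There are $\exp(O(\log n\log\log n))$ possible choices, so by Lemma 3 this has probability $n^{-\omega(1)}$.

So at least $7k/10$ votes are correct, except with probability $O(n^{-\gamma})$. Run $2\lceil2/\gamma\rceil+1$ independent trials in disjoint parts of $X_2$, and take the majority. ∎

**Lemma 6 (Counting Test).** For small enough $\varepsilon$, the probability that Step 3 is reached and mislabels $v$ is $o(1/n)$.

*Proof.* Condition on $\tilde y$, and put $a=y_v$. All atoms in this proof are rooted at $v$ and lie in $X_0\cup\{v\}$. Cells refer to the estimated labels. The mean number of atoms in cell $c$ is $\mu_c=(\hat\lambda_c^a+o(1))\log n$.

**Removing overlaps.** A *defect* is either a pair of distinct atoms that meet outside $v$, or one or two $v$-disjoint atoms together with an extra arc among their vertices. The expected number of defects is $O(n^{-\gamma})$. The probability that there are $\lceil2/\gamma\rceil$ $v$-disjoint defects is therefore $O(n^{-2})$.

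Otherwise, a maximal $v$-disjoint family of defects has a bounded set $Y$ of non-root vertices. Call the atoms that avoid $Y$ *good*. Good atoms are $v$-disjoint and span no extra arc. Let $\bar x_c\log n$ be the number in cell $c$.

Any $v$-disjoint family contains at most $|Y|$ atoms that are not good, and each of these meets at most $d$ good atoms. So a maximal family of atoms differs from the good atoms in $O(1)$ members. Likewise, the family in Step 3 differs from the seen good atoms in $O(1)$ members.

**Large deviations.** We use the maximal family argument of [20]. The probability that there are $j$ $v$-disjoint atoms is at most $(\sum_c\mu_c)^j/j!$. So, except with probability $O(n^{-2})$, all such families have size $O(\log n)$.

A family is maximal only if no atom avoids its non-root vertices, and this event is independent of the presence of the family. By Lemma 2, a maximal family with given counts $j_c=O(\log n)$ exists with probability at most
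$$
(1+o(1))\prod_c\exp(-\mu_c)\frac{\mu_c^{j_c}}{j_c!}\le2\exp\Big(-\sum_ch(j_c,\mu_c)\Big).
$$
There are $n^{o(1)}$ count vectors. Hence, with probability $1-o(1/n)$,
$$
\sum_ch(\bar x_c,\hat\lambda_c^a)\le1+\eta. \tag{5}
$$

**Visibility.** Let $Z$ be the set of types with fewer than $\varepsilon\log n$ good atoms. Let $r$ be leading with $\mathcal A_r\cap Z=\emptyset$. By Lemma 1(2), any $k_0$ good atoms of one type in $\mathcal A_r$ can be completed, using other good atoms, to $k_0$ $v$-disjoint induced embeddings of $M[U_r]$.

Apply Lemma 3 in $X_1$ to all $\exp(O(\log n\log\log n))$ such families. With probability $1-n^{-\omega(1)}$, there are two consequences.

- Fewer than $k_0$ good atoms of each type in $V(Z)$ are unseen.
- Each such role $r$ has $k_0/4$ $v$-disjoint observed embeddings, so greedy choice finds at least $k$.

If Step 3 is reached, $Z$ is therefore admissible. Moreover, $x_c\le2\varepsilon$ on $Z$, and $|x_c-\bar x_c|\le2\varepsilon$ on $Z\cup V(Z)$. By (5) and uniform continuity, $\Phi_a(x)\le1+2\eta$ for small $\varepsilon$.

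**Excluding the other label.** We may assume that both scores are finite. Let $Z_+,Z_-$ attain them. For each sign $\tau$, put
$$
Z'_\tau=Z_\tau\cup\big(Z_{-\tau}\cap V(Z_\tau)\big).
$$
A set $\mathcal A_r$ avoids $Z'_\tau$ exactly when it avoids $Z_+\cup Z_-$. So $Z'_+$ and $Z'_-$ are admissible and have the same visible set $V$.

The sets $Z'_\tau$ and $V$ are disjoint subsets of $Z_\tau\cup V(Z_\tau)$, and $x_c\le2\varepsilon$ on $Z'_\tau$. Since $h(0,\lambda)=\lambda$, formula (4) gives, for small $\varepsilon$,
$$
\max_\tau\Phi_\tau(x)\ge(1-3\delta)^dI-\eta=1+3\eta.
$$
Step 3 therefore returns $a$. ∎

*Proof of Theorem 1(a).* By Lemmas 5 and 6 and a union bound, the tests run with $\sigma\tilde y$ return $y$ on $S^c$ whp.

If $\sigma'=-\sigma$, Lemma 4(3) shows that every $w_J$ with $J\in\mathcal J$ is even. Replace $y$ by $-y$ and $Q_{ab}$ by $Q_{-a,-b}$. This changes neither the law of $G$ nor the tests. The same lemmas then show that the output is $-y$ whp. Step 4 labels the remaining vertices. ∎

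### B.2 Converse

*Proof of Theorem 1(b).* By (4), choose $Z_\pm$, $V$ and $x$ with $I_+<1$ and $I_-<1$. Put $k_c=\lfloor x_c\log n\rfloor$ for $c\in V$. Let $T$ consist of the first $\lfloor n/\log n\rfloor$ vertices. We may assume that $T_+=\{v\in T:y_v=+1\}$ has size at least $|T|/3$.

Fix $v\in T_+$. Let $\mathbb P_+$ be the law of $G$ given $y$. Let $\mathbb P_-$ be its law given $y^{(v)}$, the vector with the label of $v$ flipped.

A *bouquet* $\Sigma$ consists of $v$ and a $v$-disjoint family of potential atoms rooted at $v$. It has exactly $k_c$ atoms in each cell $c\in V$ and no others, and its non-root vertices lie outside $T$. We also view $\Sigma$ as a digraph. Under the label $a$, the following copies rooted at $v$ are *forbidden*:

1. copies of $(M[J],r)$ with $r\in J$ and $f(J)<1$;
2. light pieces;
3. atoms with type in $Z_a\cup V$, other than the atoms of $\Sigma$.

Let $E_v^a$ be the event that some bouquet is present with no forbidden copy. That bouquet is then unique. Let $\mu_a$ be the unconditional mean number of light pieces and of atoms with type in $Z_a\cup V$. Light pieces contribute $o(\log n)$ to $\mu_a$.

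**Step 1: the probability of $E_v^a$.** Condition on $\Sigma$ being present. On subgraphs of $\Sigma$ that contain $v$, the quantity $f-1$ is additive over the atoms. By Lemma 1(3), such a subgraph has $f\ge1$, with equality only if it consists of $v$ and whole atoms. In particular, $\Sigma$ contains no forbidden copy.

By (3), copies of the first kind have conditional mean $O(n^{-\gamma})$. By (3) and Lemma 1(3), so do the other forbidden copies that meet $\Sigma$ outside $v$. The remaining forbidden copies have mean $\mu_a-o(1)$ and are unaffected by the conditioning. Lemma 2 and Harris's inequality give
$$
\mathbb P_a(\text{no forbidden copy}\mid\Sigma\text{ present})=(1+o(1))\exp(-\mu_a), \tag{6}
$$
uniformly in $\Sigma$.

Let $\nu_c^a=(\lambda_c^a+o(1))\log n$ be the mean number of atoms in cell $c$ whose non-root vertices lie outside $T$. Only a fraction $o(1)$ of the choices of $O(\log n)$ potential atoms fail to be $v$-disjoint. Summing (6) over bouquets, we obtain $\mathbb P_a(E_v^a)=(1+o(1))\pi_a$, where
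$$
\pi_a=\exp(-\mu_a)\prod_{c\in V}\frac{(\nu_c^a)^{k_c}}{k_c!}=n^{-I_a+o(1)}. \tag{7}
$$

**Step 2: the rest of the graph is almost unchanged.** Still conditioning on $\Sigma$, let $q_a$ be the probability that there is no forbidden copy, given $G-v$.

To bound $\mathbb Eq_a^2$, add a twin of $v$ with the same label and independent arcs. At both roots, retain only the forbidden pieces whose non-root vertices avoid $\Sigma$ and the twin. The two-root case of Lemma 2 gives
$$
\mathbb Eq_a^2\le(1+o(1))\exp(-2\mu_a).
$$
With (6), this shows that $q_a/\mathbb Eq_a\to1$ in $L^2$.

Put $G^*=(G-v)\cup\Sigma$. It follows that, given $E_v^a$, the pair $(\Sigma,G^*)$ is within $o(1)$ in total variation of
$$
(\Sigma,\ G_0\cup\Sigma). \tag{8}
$$
Here $\Sigma$ is drawn with weight $\mathbb P_a(\Sigma\text{ present})$, and $G_0$ is an independent, unconditioned graph on $[n]\setminus\{v\}$. All bouquets have the same weight, so the law (8) does not depend on $a$.

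**Step 3: the observation is determined by $G^*$.** On $E_v^a$, consider an embedding that sends a role $r$ to $v$. The first two prohibitions force $r$ to be leading. The third forces $\mathcal A_r\cap Z_a=\emptyset$. Hence $r$ is not exposed, and the images of its atoms belong to $\Sigma$. Every arc of the embedding at $v$ therefore lies in $\Sigma$. Thus $H^+(G)=H^+(G^*)$.

The induced lists can differ only if some arc at $v$ outside $\Sigma$ has its other end in a copy of $M$ through $v$ in $G^*$. Given $\Sigma$, the expected number of such copies is at most $n^{f([m])-1+o(1)}$, by (3). The event therefore has probability at most $n^{f([m])-1-\theta+o(1)}=o(1)$. It is increasing, so by Harris's inequality the bound persists when forbidden copies are excluded. If $V=\emptyset$, there is no such copy, and no condition on $f([m])$ is needed.

Let $O$ denote the observation. We have shown that its laws under $\mathbb P_+(\cdot\mid E_v^+)$ and $\mathbb P_-(\cdot\mid E_v^-)$ are within $o(1)$ in total variation.

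**Step 4: many of the events occur.** Let $v\ne v'$ be in $T_+$, and let $\Sigma$ be a bouquet at $v$. By (3) and Lemma 1(4), conditioning on $\Sigma$ increases the mean $\nu_c^+$ at $v'$ by $O(n^{-\gamma})$. Summing over bouquets $\Sigma'$ at $v'$, we obtain
$$
\sum_{\Sigma'}\mathbb P_+(\Sigma'\text{ present}\mid\Sigma\text{ present})\le(1+o(1))\prod_{c\in V}\frac{(\nu_c^+)^{k_c}}{k_c!}.
$$
Apply the two-root case of Lemma 2 to the forbidden pieces whose non-root vertices avoid both bouquets. This gives $\mathbb P_+(E_v^+\cap E_{v'}^+)\le(1+o(1))\pi_+^2$.

By (7), $|T_+|\pi_+\to\infty$. Chebyshev's inequality shows that whp $(1+o(1))|T_+|\pi_+$ of the events $E_v^+$ occur.

**Step 5: the posterior.** Define
$$
R_v(O)=\frac{\mathbb P_-(O,E_v^-)}{\mathbb P_+(O,E_v^+)},\qquad R=\sum_{v\in T_+}\mathbf 1_{E_v^+}R_v(O).
$$
By Step 3, given $E_v^+$ we have $R_v\ge\pi_-/(2\pi_+)$ with probability $1-o(1)$. Step 4 and Markov's inequality give, whp, $R\ge|T_+|\pi_-/4\to\infty$. Hence $\mathbb E_+[R\mid O]\to\infty$ in probability.

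Since the prior is uniform,
$$
\mathbb E_+[R\mid O]\le\sum_{v\in T_+}\frac{\mathbb P(O\mid y^{(v)})}{\mathbb P(O\mid y)}\le\frac1{\mathbb P(y\mid O)}.
$$
So the posterior probability of the true labeling tends to zero in probability. For every estimator $\hat y$ and every $\zeta>0$,
$$
\mathbb P(\hat y=\pm y)\le\mathbb P\big(\mathbb P(y\mid O)>\zeta\big)+2\zeta=o(1)+2\zeta.
$$
Letting $\zeta\to0$ completes the proof. ∎

## Appendix C. Proof for the Symmetric Tensor

*Proof of Theorem 2.* Since $M$ is strictly balanced, every role is leading and has $[m]$ as its only atom. No role is exposed, $M$ is regular, and $f([m])=1$.

Merge the cells according to the number $j$ of plus signs on the non-root vertices. The merged rates are
$$
\lambda_j^+=\frac{\omega_{j+1}}{2^{m-1}j!\,(m-1-j)!},\qquad
\lambda_j^-=\frac{\omega_j}{2^{m-1}j!\,(m-1-j)!}.
$$
As in (4), $I_{\rm sym}=\min_x\max_a\sum_jh(x_j,\lambda_j^a)$.

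**Converse.** Run Appendix B.2 with the merged cells and with $Z_+=Z_-=\emptyset$. The only change is that bouquets now have unequal weights. However, the family of vertex sets of $\Sigma$ in (8) is still uniform, for either label.

By (3) and strict balance, whp every copy of $M$ in $G_0\cup\Sigma$ with at least two vertices in $\Sigma$ is an atom of $\Sigma$. Also, whp $G_0$ has no arc among the vertices of $\Sigma$. On these events, $W(G_0\cup\Sigma)$ consists of $W(G_0)$ and the vertex sets of the atoms. The two conditional laws of $W$ are therefore within $o(1)$ of each other. Steps 4 and 5 apply unchanged.

**Initial estimate.** Split $S$ into $m-1$ classes, and count the hyperedges of $W$ with one vertex in each class and one in $S^c$. Up to the factor $\mathrm{aut}(M)$, this count is a sum over the $m!$ assignments of roles to classes. The uniform count claim of Lemma 4 applies to each summand, with $P=M$ and $R=[m]$.

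If $\chi_{\rm sym}\ne0$, the matrix algorithm of that lemma works with $\chi_{\rm sym}$ in place of $\chi$. If $Q_{++}=Q_{--}>Q_{+-}=Q_{-+}$, every sign has mean zero and every pair has positive covariance. So $\chi_{\rm sym}>0$ in that case.

In general, search exhaustively for a labeling $y'$ whose predicted box counts best approximate the observed ones in the maximum norm. The tensors predicted by $y$ and $y'$ then have box sums within $o(n^mp^e)$ of each other. Both are constant on the parts of one partition into at most $4^m$ boxes, so they are within $o(n^mp^e)$ in $\ell_1$.

Since $I_{\rm sym}>0$, the $\omega_j$ are not all equal. In the tensor predicted by $y$, the slices at oppositely labeled vertices of $S^c$ therefore differ by $\Omega(n^{m-1}p^e)$ in $\ell_1$. So no group of $y'$ contains linearly many vertices of $S^c$ from both true groups. Hence $y'=\pm y$ on all but $o(n)$ vertices of $S^c$.

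In either case, fix the sign by counting the hyperedges in $S^c$ according to their estimated labels, as in Lemma 4(3).

**Refinement.** For each $v\notin S$, take a maximal $v$-disjoint family of hyperedges through $v$ in $X_0\cup\{v\}$. Let $x_j\log n$ be the counts in the merged cells. Choose the label $a$ that minimizes $\sum_jh(x_j,\hat\lambda_j^a)$.

Choose $\delta$ so that $(1-3\delta)^{m-1}I_{\rm sym}=1+4\eta$ with $\eta>0$. Good atoms are induced, so the counts differ from those of the good atoms by $O(1)$. Merging cells cannot increase the sum in (5), by the log-sum inequality. Thus, with probability $1-o(1/n)$, the true label has score at most $1+2\eta$. The larger of the two scores is always at least $1+4\eta$, so the test is correct.

A union bound, the sign argument of Theorem 1(a), and Step 4 of the algorithm complete the proof. ∎
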